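# Learning curves of generic feature maps with a growing number of outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian covariate teacher-student model, a convex empirical risk minimiser is described by a small set of self-consistent equations. Existing proofs keep the number $k$ of outputs fixed while the sample size $n$ and the dimension diverge proportionally. We determine how large $k$ can be. For a smooth Lipschitz convex loss, a ridge penalty and an arbitrary teacher, we prove that the matrix version of the equations describes the estimator with error $O(\sqrt{k/n})$ and sub-Gaussian tails. For an arbitrary strongly convex regulariser, the error is $O(k/\sqrt n)$. Both rates are attained, so the exact ranges of validity are $k=o(n)$ and $k=o(\sqrt n)$. The square loss and non-smooth losses are covered with weaker rates. The proof replaces Gordon's inequality by a Wasserstein comparison theorem for matrix-valued monotone equations.

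## 1 Introduction

Teacher-student models reduce a high-dimensional learning problem to a few self-consistent equations. Loureiro et al. [1] proved such a reduction for correlated Gaussian covariates, and used it to predict the learning curves of generic feature maps. Their student has a single output. In multi-class, multi-label and multi-task learning it has $k$ outputs, coupled by the loss or the regulariser, and $k$ can be large. The order parameters then become $k\times k$ matrices. To our knowledge, all rigorous derivations of the resulting equations keep $k$ fixed. Here we let $k$ grow, and find where the equations stop being correct.

**Model definition —** As in [1], we draw $n$ independent pairs of teacher and student features,
$$
(\mathbf u^\mu,\mathbf v^\mu)\sim\mathcal N\left(0,\begin{bmatrix}\Psi&\Phi\\ \Phi^\top&\Omega\end{bmatrix}\right)\quad\text{on }\mathbb R^{p}\times\mathbb R^{d}.
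$$
The **teacher** has deterministic weights $\Theta_0\in\mathbb R^{p\times k}$ and produces labels $y^\mu=f_0(\Theta_0^\top\mathbf u^\mu/\sqrt p)$. The map $f_0$ is measurable, takes values in any label space, and may use independent noise. The **student** computes
$$
\hat W=\operatorname*{arg\,min}_{W\in\mathbb R^{d\times k}}\ \sum_{\mu=1}^n g\Big(\frac{W^\top\mathbf v^\mu}{\sqrt d},y^\mu\Big)+r(W).\tag{1.1}
$$
We write $\hat Z\in\mathbb R^{n\times k}$ for the matrix with rows $\hat{\mathbf z}^\mu=\hat W^\top\mathbf v^\mu/\sqrt d$.

Our **main contributions** are:

- **(C1)** Theorems 1 and 2 extend Theorems 1 and 2 of [1] to $k$ outputs, for smooth losses and strongly convex regularisers, with constants independent of $k$. No non-degeneracy of the order parameters is assumed.
- **(C2)** Theorem 3 shows that the rates $\sqrt{k/n}$ for ridge and $k/\sqrt n$ for general regularisers are optimal.
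- **(C3)** Proposition 5, the main tool, replaces a Gaussian matrix by two Gaussian fields in a general strongly monotone equation with $k$ columns.

**Related work —** *One output.* The proof in [1] uses the convex Gaussian min-max theorem [2] and the finite-size arguments of [3, 4], which give tails $C\epsilon^{-2}e^{-cn\epsilon^4}$. That theorem concerns vector variables, and its limitations for multi-class problems are discussed in [5]. Later work treats non-convex losses [6, 7] and non-Gaussian data [8, 9], which we do not consider.

*Several outputs.* For fixed $k$, matrix equations were established by message passing in [10, 11, 12], and by the Kac–Rice formula in [13]. These are the closest results to ours. The number of tasks may grow in [14], which constructs data-dependent estimators for multi-task least squares rather than a deterministic description of the minimiser. Non-asymptotic Gaussian couplings for first-order algorithms appear in [15].

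*Borrowed ideas.* Our interpolation path is of the kind used for spin glasses [16]. Measure-preserving vector fields built from antisymmetric kernels come from Malliavin calculus [17]. We control divergences by the second-order Stein formula, as in [18]. The coupling in Lemma 7 is modelled on two-time state evolution [19].

## 2 Main technical results

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|F\|_t=(\mathbb E\|F\|^t)^{1/t}$. Let $\mathbf s\sim\mathcal N(0,I_{k_0})$, with $k_0\le k$, be a whitened version of $\Theta_0^\top\mathbf u$. Set
$$
T=\mathbb E[\mathbf v\mathbf s^\top],\qquad \Sigma=\Omega-TT^\top\succeq0 .
$$
Then $\mathbf v=T\mathbf s+\Sigma^{1/2}\mathbf x$, with $\mathbf x$ standard Gaussian and independent of $(\mathbf s,y)$.

**Assumptions —**

- **(A1)** $k\le\min(n,d)$. We put $\alpha=n/d$.
- **(A2)** $r$ is proper, lower semicontinuous, $\lambda$-strongly convex and minimal at $0$.
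- **(A3)** $g$ is measurable, and $g(\cdot,y)$ is convex with $L$-Lipschitz gradient. For some $b>0$, $\mathbb E\exp(\|\nabla g(0,y)\|^2/b^2)\le e$.

Throughout, $K$ denotes a constant that depends only on upper bounds for $\alpha$, $1/\alpha$, $\|\Omega\|_{\rm op}$, $1/\lambda$ and $L$. The number $b$ sets the scale of the predictions and may grow with $k$. We speak of the *Lipschitz case* when $\|\nabla g\|\le b$ everywhere, and define
$$
\varepsilon(x)=\sqrt{x/n}\ \text{ in the Lipschitz case},\qquad \varepsilon(x)=\sqrt{(x/n)\log(e+n/x)}\ \text{ otherwise}.
$$

The order parameters are $M,\hat M\in\mathbb R^{k_0\times k}$ and symmetric positive semi-definite matrices $Q,\hat Q,V,\hat V\in\mathbb R^{k\times k}$. They are subject to
$$
Q\succeq M^\top M,\qquad \|V\|_{\rm op}\le\|\Omega\|_{\rm op}/\lambda,\qquad\|\hat V\|_{\rm op}\le\alpha L.\tag{2.1}
$$
Put $C=(Q-M^\top M)^{1/2}$ and $\hat C=\hat Q^{1/2}$. With $\mathbf h\sim\mathcal N(0,I_k)$ independent of $(\mathbf s,y)$, define $\mathbf z_{\rm new}$, $\mathbf z^*$ and $\mathbf f$ by
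$$
\mathbf z_{\rm new}=M^\top\mathbf s+C\mathbf h,\qquad \mathbf z^*+V\mathbf f=\mathbf z_{\rm new},\qquad\mathbf f=\nabla g(\mathbf z^*,y).\tag{2.2}
$$
The three equations attached to the loss are
$$
\hat Q=\alpha\,\mathbb E[\mathbf f\mathbf f^\top],\qquad C\hat V=\alpha\,\mathbb E[\mathbf h\mathbf f^\top],\qquad\hat M=M\hat V-\alpha\,\mathbb E[\mathbf s\mathbf f^\top].\tag{2.3}
$$
We call $\psi$ a *performance measure* if, for some $\beta(y)\ge0$ with $\mathbb E e^{\beta(y)^2/b^2}\le e$,
$$
|\psi(0,y)|\le\beta(y)^2,\qquad|\psi(z,y)-\psi(z',y)|\le(\beta(y)+\|z\|+\|z'\|)\|z-z'\|.
$$

**Theorem 1** (Learning curves for $\ell_2$ regularisation). *Assume (A1), (A3) and $r(W)=\frac\lambda2\|W\|^2$. Let $(\omega_i,e_i)$ be the eigenpairs of $\Omega$, and put $\mathbf t_i=T^\top e_i$ and $R_i=(\lambda I+\omega_i\hat V)^{-1}$. The system formed by (2.1), (2.3) and*
$$
V=\frac1d\sum_i\omega_iR_i,\qquad M=\sum_i\mathbf t_i\mathbf t_i^\top\hat MR_i,\qquad Q=\sum_i\omega_iR_i\Big(\hat M^\top\mathbf t_i\mathbf t_i^\top\hat M+\frac{\omega_i}d\hat Q\Big)R_i\tag{2.4}
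$$
*has a solution. For every solution, every performance measure $\psi$ and every $2\le t\le n$, with probability at least $1-Ke^{-t}$,*
$$
\Big|\frac1n\sum_\mu\psi(\hat{\mathbf z}^\mu,y^\mu)-\mathbb E\psi(\mathbf z^*,y)\Big|+\Big|\mathbb E_{\mathbf v,y}\,\psi\Big(\frac{\hat W^\top\mathbf v}{\sqrt d},y\Big)-\mathbb E\psi(\mathbf z_{\rm new},y)\Big|\le Kb^2\,\varepsilon(k+t).
$$

*Proof:* see Appendix A.5, where this is deduced from Theorem 2.

Both errors have natural size $b^2$, so the training and generalisation errors are predicted correctly whenever $k=o(n)$. For $k=1$, equations (2.3) and (2.4) are those of [1, Theorem 1], up to the normalisation of the teacher overlaps.

We now describe the estimator itself, for a general regulariser. Let $G\in\mathbb R^{d\times k}$ and $H\in\mathbb R^{n\times k}$ be independent standard Gaussian matrices, independent of $\mathcal Y=(\mathbf s^\mu,y^\mu)_{\mu\le n}$. Define
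$$
W^*=\operatorname*{arg\,min}_W\ r(W)+\tfrac12\operatorname{tr}(W^\top\Omega W\hat V)-\langle W,\sqrt d\,T\hat M+\Omega^{1/2}G\hat C\rangle .
$$
Let $Z^*$ and $U^*$ have as rows the vectors $\mathbf z^*$ and $\mathbf f$ obtained in (2.2) from $(\mathbf s^\mu,y^\mu)$ and row $\mu$ of $H$. Equations (2.4) are replaced by
$$
\hat CV=\frac1d\mathbb E[G^\top\Omega^{1/2}W^*],\qquad M=\frac1{\sqrt d}\mathbb E[T^\top W^*],\qquad Q=\frac1d\mathbb E[W^{*\top}\Omega W^*].\tag{2.5}
$$
A *solution* now means a solution of (2.1), (2.3) and (2.5).

We say that $r$ is *aligned* if $r(W)=\sum_ir_i(W^\top e_i)$ for some orthonormal eigenbasis $(e_i)$ of $\Omega$. The ridge penalty is aligned for every $\Omega$. Set
$$
k_\star=k\ \text{ if $r$ is aligned},\qquad k_\star=k+k^2\|\hat Q\|_{\rm op}/b^2\ \text{ otherwise}.
$$
Let $\mathsf W$ be the quadratic Wasserstein distance between the conditional laws of $(\hat W,\hat Z)/\sqrt d$ and $(W^*,Z^*)/\sqrt d$ given $\mathcal Y$.

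**Theorem 2** (Non-asymptotic version, generic regularisation). *Under (A1)–(A3), a solution exists. All solutions give the same law of $(W^*,Z^*)$, and they satisfy $k_\star\le Kk^2$. For every $2\le t\le n$,*
$$
\|\mathsf W\|_t\le Kb\,\varepsilon(k_\star+t).\tag{2.6}
$$
*Moreover, for every $1$-Lipschitz function $\phi$, possibly depending on $\mathcal Y$, with probability at least $1-e^{-t}$,*
$$
\left|\phi\Big(\frac{\hat W}{\sqrt d},\frac{\hat Z}{\sqrt d}\Big)-\mathbb E\Big[\phi\Big(\frac{W^*}{\sqrt d},\frac{Z^*}{\sqrt d}\Big)\,\Big|\,\mathcal Y\Big]\right|\le Kb\,\varepsilon(k_\star+t).\tag{2.7}
$$

*Proof:* see Appendix A.

If $\phi$ is a fixed function of the weights alone, the centring in (2.7) is deterministic. For $k=1$ and fixed $b$, a small deviation $\epsilon$ has probability at most $Ke^{-cn\epsilon^2}$ in the Lipschitz case, and $Ke^{-cn\epsilon^2/\log(1/\epsilon)}$ otherwise. The exponent in [1, Theorem 2] is $n\epsilon^4$.

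## 3 Applications and limits of the Gaussian model

### 3.1 Multi-class, multi-label and multi-task learning

The cross-entropy $g(z,y)=\log(k^{-1}\sum_je^{z_j})-z_y$ falls in the Lipschitz case, with $L=1$ and $b=\sqrt2$. Theorem 1 gives its training and test losses up to $O(\sqrt{k/n})$, for any teacher and any class proportions.

A sum of $k$ logistic losses falls in the Lipschitz case with $b=\sqrt k$. If $\Omega$ is diagonal, the group elastic net is aligned, and the relative error is again $O(\sqrt{k/n})$. For other penalties, such as ridge plus nuclear norm, this rate holds whenever $\|\hat Q\|_{\rm op}=O(1)$. That condition can be read off the deterministic solution.

The square loss is covered whenever $\|y\|$ is sub-Gaussian, at the cost of the logarithm in $\varepsilon$.

### 3.2 Non-smooth losses

Suppose that $g(\cdot,y)$ is only convex and $b$-Lipschitz, as for the multi-class hinge loss. In the definition of a solution we then read $\mathbf f\in\partial g(\mathbf z^*,y)$, require $V\succ0$, and drop the bound on $\hat V$.

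**Corollary.** *Assume (A1) and (A2), with $r$ aligned. Every solution for such a loss satisfies $\|\mathsf W\|_2\le b\,\iota(k/n)$. Here $\iota(x)\to0$ as $x\to0$, and $\iota$ depends only on the bounds for $\alpha$, $1/\alpha$, $\|\Omega\|_{\rm op}$ and $1/\lambda$.*

*Proof:* see Appendix A.5.

### 3.3 Optimality of the rates

**Theorem 3** (Lower bounds). *There are absolute constants $c,k_1>0$ for which the following holds. In both examples $n=d$, $\Omega=I$, $\lambda=b=1$, and the loss is linear and falls in the Lipschitz case.*

1. *If $k_1\le k\le n$, there is a ridge problem and a $1$-Lipschitz $\phi$ for which the two terms in (2.7) differ in expectation by at least $c\sqrt{k/n}$. For some performance measure, the mean generalisation error differs from its prediction by at least $ck/n$.*
2. *If $k_1\le k\le\sqrt n$, there is a regulariser satisfying (A2) and a $1$-Lipschitz $\phi$ for which the two terms in (2.7) differ in expectation by at least $ck/\sqrt n$.*

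*Proof.* We take $T=0$. Since the loss is linear, the equations are solved with $\hat V=0$.

(1) Let $y$ be uniform on $\{1,\dots,k\}$, let $g(z,y)=-z_y$, and let $n_j$ be the size of class $j$. Then $\hat Q=Q=I/k$. Column $j$ of $\hat W/\sqrt d$ has norm $\sqrt{n_j/n}\,\chi_j$, where $n\chi_j^2$ is chi-squared with $n$ degrees of freedom and independent of $n_j$. For $W^*/\sqrt d$, the column norms are distributed as $\chi_j/\sqrt k$.

Put $m=n/k$. The variable $n_1$ has variance at least $m/2$ and fourth central moment at most $4m^2$. By the Paley–Zygmund inequality, $|n_1-m|\ge\sqrt m/2$ with probability at least $1/64$. Hence $\mathbb E|\sqrt{n_1}-\sqrt m|\ge c_0:=1/320$.

Take $\phi(W)=k^{-1/2}\sum_j\big|\|W_j\|-k^{-1/2}\big|$, where $W_j$ is column $j$. Since $\mathbb E|\chi_j-1|\le\sqrt{2/n}$, the two expectations differ by at least $(c_0\sqrt k-2\sqrt2)/\sqrt n$.

For $\psi(z)=k^{-1/2}\sum_j|z_j|$, the predicted generalisation error is $\sqrt{2/\pi}$. The true mean is at most $\sqrt{2/\pi}$ times
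$$
\mathbb E\sqrt{n_1/m}=1-\frac{\mathbb E(\sqrt{n_1}-\sqrt m)^2}{2m}\le1-\frac{c_0^2k}{2n}.
$$

(2) Let $g(z,y)=-z_1$ and $m=\lfloor k/2\rfloor$. Let $\mathcal L$ be the space of matrices whose last $k-1$ columns vanish below row $m$, and whose first column lists the entries of that $m\times(k-1)$ block, followed by zeros. Let $r=\frac12\|\cdot\|^2$ on $\mathcal L$ and $r=+\infty$ elsewhere.

Now $\hat Q=\operatorname{diag}(1,0,\dots,0)$, and $W^*$ is the projection of $G\hat C$ onto $\mathcal L$. Its block has independent $\mathcal N(0,1/4)$ entries. The last $k-1$ columns of $Z^*$ therefore form a matrix of independent $\mathcal N(0,m/4n)$ entries plus a matrix of rank at most one. The last $k-1$ columns of $\hat Z$ have rank at most $m$.

Let $\phi$ be the distance of these columns to the matrices of rank at most $m$. It vanishes at $\hat Z/\sqrt d$. The least singular value of a standard Gaussian $n\times(k-1)$ matrix has mean at least $\sqrt n-\sqrt k$. Thus
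$$
\mathbb E\phi(Z^*/\sqrt d)\ge\sqrt{\frac{m(k-2-m)}{4n}}\,\Big(1-\sqrt{k/n}\Big)\ge\frac{ck}{\sqrt n}.\qquad\square
$$

**Limitations —** Theorem 2 of [1] is also stated for regularisers that are not strongly convex, which we do not treat. Our constants are not uniform as $\lambda\to0$. For non-smooth losses we prove neither an optimal rate nor the existence of a solution.

## References

[1] B. Loureiro, C. Gerbelot, H. Cui, S. Goldt, F. Krzakala, M. Mézard, L. Zdeborová. Learning curves of generic features maps for realistic datasets with a teacher-student model. arXiv:2102.08127.

[2] C. Thrampoulidis, E. Abbasi, B. Hassibi. Precise error analysis of regularized M-estimators in high-dimensions. arXiv:1601.06233.

[3] L. Miolane, A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.*, 2021.

[4] M. Celentano, A. Montanari, Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.*, 2023.

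[5] C. Thrampoulidis, S. Oymak, M. Soltanolkotabi. Theoretical insights into multiclass classification: a high-dimensional asymptotic view. *NeurIPS*, 2020.

[6] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003.

[7] A. Montanari, B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

[8] C. Yaakoubi, C. Louart, M. Tiomoko, Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

[9] T. Zhang, C. Louart, M. Tiomoko, Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.

[10] B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, L. Zdeborová. Learning Gaussian mixtures with generalized linear models: precise asymptotics in high-dimensions. *NeurIPS*, 2021.

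[11] B. Loureiro, C. Gerbelot, M. Refinetti, G. Sicuro, F. Krzakala. Fluctuations, bias, variance & ensemble of learners: exact asymptotics for convex losses in high-dimension. arXiv:2201.13383.

[12] E. Cornacchia, F. Mignacco, R. Veiga, C. Gerbelot, B. Loureiro, L. Zdeborová. Learning curves for the multi-class teacher-student perceptron. *Mach. Learn.: Sci. Technol.*, 2023.

[13] K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. Preprint, 2025.

[14] K. Tan, G. Romon, P. C. Bellec. Noise covariance estimation in multi-task high-dimensional linear models. *Bernoulli*, 2024.

[15] G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. Preprint, 2025.

[16] M. Talagrand. *Mean Field Models for Spin Glasses*, Vol. I. Springer, 2011.

[17] Y. Hu, A. S. Üstünel, M. Zakai. Tangent processes on Wiener space. *J. Funct. Anal.*, 2002.

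[18] P. C. Bellec, C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 2021.

[19] M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory*, 2012.

[20] H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[21] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[22] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

[23] R. Bhatia, T. Jain, Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.*, 2019.

[24] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Proof of the main results

### A.1 Theoretical toolbox

**Normalisation.** Let $S$ and $X$ have rows $\mathbf s^\mu$ and $\mathbf x^\mu$. From now on, the matrices $W,Z,U,G,H,S,X$ are all divided by $\sqrt d$, so Gaussian entries have variance $1/d$. We replace $r$ by $r(\sqrt d\,\cdot)/d$, and write $g(Z)=d^{-1}\sum_\mu g(\sqrt dZ^\mu,y^\mu)$. The constants $\lambda$ and $L$ are unchanged, and the conjugate $g^*$ is $1/L$-strongly convex. Put $U_\circ=\nabla g(0)$.

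Let $\Lambda$ be one plus the sum of the operator norms of the Gaussian matrices in use. Then $\mathbb P(\Lambda>K+x)\le Ke^{-dx^2/K}$. For $t$ at most a fixed multiple of $n$, we have $\|\Lambda\|_t\le K$, and (A3) gives $\|U_\circ\|_t\le Kb$.

We use four standard facts.

**(T1) Monotone equations** [20]. Let $\mathcal A$ be maximal monotone and $\kappa$-strongly monotone. Let $\mathcal B$ be linear, with $\langle x,\mathcal Bx\rangle\ge0$. Then $a\in\mathcal Ax+\mathcal Bx$ has a unique solution $x$, which is $1/\kappa$-Lipschitz in $a$.

**(T2) Gaussian calculus.** Let $z$ have independent $\mathcal N(0,1/d)$ coordinates, and let $\partial_m^*=z_m-d^{-1}\partial_m$. For locally Lipschitz functions with polynomially bounded derivatives, $\mathbb E[h\,\partial_m^*f]=d^{-1}\mathbb E[f\,\partial_mh]$. For vector-valued $f$ and $t\ge2$,
$$
\mathbb E\Big(\sum_m\partial_m^*f_m\Big)^2\le\frac{\mathbb E\|f\|^2}d+\frac{\mathbb E\|\nabla f\|^2}{d^2},\tag{A.1}
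$$
$$
\|f-\mathbb Ef\|_t\le\frac{\|\nabla f\|_2}{\sqrt d}+2\sqrt{\frac td}\,\big\|\,\|\nabla f\|_{\rm op}\big\|_t.\tag{A.2}
$$
The first bound follows from the second-order Stein formula [18]. The second combines the Poincaré inequality with Pisier's inequality [21] applied to $\|f-\mathbb Ef\|$.

**(T3) Continuity equation** [22, Theorem 8.3.1]. Let $\zeta_\theta$ be a curve of random vectors, continuous in $L^2$. Suppose that $\frac{d}{d\theta}\mathbb E\phi(\zeta_\theta)=\mathbb E\langle\nabla\phi(\zeta_\theta),\nu_\theta\rangle$ for all smooth compactly supported $\phi$. Then the Wasserstein distance $\mathcal W_2$ between the laws at the endpoints is at most $\int\|\nu_\theta\|_2\,d\theta$.

**(T4) Bures–Wasserstein distance** [23]. Let $\mathrm{BW}(A,B)=\mathcal W_2(\mathcal N(0,A),\mathcal N(0,B))$. If $A,B\succ0$, then $B=JAJ$ for some $J\succ0$, and $\mathrm{BW}(A,B)^2=\operatorname{tr}A(I-J)^2$. If $W$ has $k$ columns and at least $k$ rows, then
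$$
\delta_C(W):=\min_{O^\top O=I}\|W-OC\|=\mathrm{BW}(W^\top W,C^2).
$$

The minimising $O$ is unstable when $W$ is nearly singular. The next lemma provides a substitute whose constants do not depend on $C$.

**Lemma 4** (A stable polar factor). *Let $C\succ0$ and $\eta>0$. There is a smooth map $W\mapsto O(W)$ such that $\|O\|_{\rm op}\le1$, the map $W\mapsto OC$ is $2$-Lipschitz, and*
$$
\|W-OC\|+\|O^\top W-C\|\le8\delta_C(W)+\eta.
$$

*Proof.* We construct a Lipschitz map satisfying the bound with $\eta=0$. Convolution with a smooth probability density supported in the ball of radius $\eta/10$ then proves the lemma.

Define $OC$ as the projection of $2W$ onto the convex set $\mathcal K=\{O'C:\|O'\|_{\rm op}\le1\}$. Let $W_0=O_0C$ attain $\delta=\delta_C(W)$. The set $\mathcal K$ contains $W_0$ and lies in the ball of radius $\|W_0\|$, so $2W_0$ projects to $W_0$. The projection and its residual are both nonexpansive. With $W'=2W-OC$, this gives
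$$
\|W-OC\|\le3\delta,\qquad\|W'-W_0\|\le2\delta.
$$

By optimality, $O$ maximises $\langle W'C,\cdot\rangle$ over contractions. It therefore preserves the norm of each right singular vector of $W'C$ with nonzero singular value. Hence $W'C(I-O^\top O)=0$.

Let $E$ be the range of $I-O^\top O$, and let $\Pi$ denote orthogonal projectors. Since $W'$ vanishes on $CE$, we have $\|C\Pi_{CE}\|=\|W_0\Pi_{CE}\|\le2\delta$. The Cauchy–Schwarz inequality gives $\|Cx\|/\|x\|\le\|C^2x\|/\|Cx\|$. By the Courant–Fischer formula, the singular values of $C$ restricted to $E$ are therefore at most those of $C$ restricted to $CE$. Thus
$$
\|(I-O^\top O)C\|\le\|C\Pi_E\|\le2\delta .
$$
Finally, $O^\top W-C=O^\top(W-OC)-(I-O^\top O)C$ has norm at most $5\delta$. $\square$

### A.2 A Gaussian comparison theorem for matrices

Let $\mathbb H=\mathbb R^{d\times k}\times\mathbb R^{n\times k}$, and let $\mathcal F:\mathbb H\to\mathbb H$ be a deterministic map satisfying
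$$
\|\mathcal F(\zeta)-\mathcal F(\zeta')\|^2\le K\langle\mathcal F(\zeta)-\mathcal F(\zeta'),\zeta-\zeta'\rangle.\tag{A.3}
$$
In this subsection $C,\hat C,V,\hat V$ are arbitrary symmetric positive semi-definite matrices with $\|V\|_{\rm op},\|\hat V\|_{\rm op}\le K$. For $\theta\in[0,\pi/2]$, write $s=\sin\theta$ and $c=\cos\theta$. Define $\zeta_\theta$ by
$$
(W,U)=\mathcal F(\zeta_\theta),\qquad\zeta_\theta=\big(cG\hat C-sX^\top U-c^2W\hat V,\ \ cHC+sXW-c^2UV\big).\tag{A.4}
$$
The last expression has the form $c(G\hat C,HC)-\mathcal B(W,U)$, where $\mathcal B$ is linear and monotone, and $\|\mathcal B\|_{\rm op}\le K\Lambda$. By (T1) applied to $\mathcal F^{-1}$, there is a unique solution. At $\theta=\pi/2$ it involves only $X$, and at $\theta=0$ only $G$ and $H$.

We measure the failure of self-consistency by
$$
N=G^\top W-c\hat CV,\qquad\hat N=H^\top U-cC\hat V,\qquad D_\theta=\delta_C(W)+\delta_{\hat C}(U)+\|N\|+\|\hat N\|.
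$$

**Proposition 5.** *With $\eta=\|D_0\|_2+\sqrt{k/d}\,(\|C\|+\|\hat C\|)$, we have $\mathcal W_2(\zeta_0,\zeta_{\pi/2})\le K\eta$.*

The proof moves $(X,G,H)$ along a vector field that preserves their law and nearly cancels the dependence of (A.4) on $\theta$.

*Proof.* **Step 1: smoothing and crude bounds.** Mollification preserves (A.3), by Jensen's inequality. By (T1), both sides of the claim are continuous under uniform approximation of $\mathcal F$ and under changes of $C,\hat C$. We may thus assume that $\mathcal F$ is smooth and that $C,\hat C\succ0$.

Put $\varrho=\|C\|+\|\hat C\|+\|D_0\|_2$, so that $\sqrt{k/d}\,\varrho\le\eta$. Both $\mathcal F(\zeta_0)$ and $\zeta_0$ have $L^2$ norm at most $K\varrho$. As $\mathcal F$ is Lipschitz, $\|\mathcal F(0)\|\le K\varrho$. Now (A.3) with $\zeta'=0$ and the monotonicity of $\mathcal B$ give, for all $\theta$,
$$
\|(W,U)\|\le K\Lambda\varrho,\qquad D_\theta\le K\Lambda^2\varrho.\tag{A.5}
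$$
Splitting according to whether $\Lambda$ exceeds a large constant shows that
$$
0\le F\le K\Lambda^2\varrho\quad\Longrightarrow\quad\|\Lambda^2F\|_2\le K(\|F\|_2+e^{-d}\varrho)\le K(\|F\|_2+\eta).\tag{A.6}
$$

**Step 2: derivatives.** If $x+\mathcal B\mathcal F'x=0$, then $\langle\mathcal F'x,x\rangle\le0$. By (A.3), $\mathcal F'x=0$, and so $x=0$. The implicit function theorem therefore shows that the solution is smooth in $(\theta,X,G,H)$.

Suppose that the last expression in (A.4), with $(W,U)$ frozen, moves with velocity $a=(a^1,a^2)$. Then $(W,U)$ moves with velocity $\mathcal Ra$, and $\zeta_\theta$ with velocity $a-\mathcal B\mathcal Ra$. Here $\mathcal R$ is linear, and $\|\mathcal R\|_{\rm op}\le K$ by (T1). A variation of the Gaussian matrices corresponds to
$$
a=(c\dot G\hat C-s\dot X^\top U,\ \ c\dot HC+s\dot XW).\tag{A.7}
$$

Let $O=O(W)$ and $P=P(U)$ be given by Lemma 4, for $C$ and $\hat C$ respectively. Put $(\tilde W,\tilde U)=(OC,P\hat C)$. This pair moves with velocity $\tilde{\mathcal R}a$, where $\|\tilde{\mathcal R}\|_{\rm op}\le K$.

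Below, $j$ and $l$ index columns. Let $\mathcal R^{11}_{lj}$ and $\mathcal R^{12}_{lj}$ be the blocks that send column $j$ of $a^1$ and of $a^2$ to column $l$ of the velocity of $W$. Define $(V_\theta)_{jl}=d^{-1}\operatorname{tr}\mathcal R^{11}_{lj}$. This is an average of compressions of $\mathcal R^\top$, so $\|V_\theta\|_{\rm op}\le K$. By (A.7),
$$
\frac1d\sum_i\partial_{G_{ij}}W_{il}=c(\hat CV_\theta)_{jl},\qquad\frac1d\sum_i\partial_{X_{\mu i}}W_{il}=(-sUV_\theta+E)_{\mu l}.\tag{A.8}
$$
Column $l$ of $E$ is $\frac sd\sum_j(\mathcal R^{12}_{lj})^\top W_j$. Hence $\|E\|\le K\frac kd\|W\|\le K\Lambda\eta$. The same formulas hold for $\tilde W$, with matrices $\tilde V_\theta$ and $\tilde E$.

Set
$$
Y=G^\top W-c\hat CV_\theta,\qquad\tilde Y=G^\top\tilde W-c\hat C\tilde V_\theta .
$$
By (A.8), $Y_{jl}=\sum_i\partial^*_{G_{ij}}W_{il}$. The Jacobian of $W$ in $G$ has squared Frobenius norm at most $Kd\|\hat C\|^2$. Summing (A.1) over $j,l$ gives $\mathbb E\|Y\|^2\le\frac kd\mathbb E\|W\|^2+\frac Kd\|\hat C\|^2$, and likewise for $\tilde Y$. Thus, for a fixed constant $K_1\ge1$,
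$$
\|Y\|_2+\|\tilde Y\|_2\le K_1\eta.\tag{A.9}
$$

The construction is symmetric under the exchange
$$
(W,G,C,V,O,X)\longleftrightarrow(U,H,\hat C,\hat V,P,-X^\top).
$$
Each estimate therefore has a counterpart with the same proof. We choose $K_1$ large enough for both.

**Step 3: a measure-preserving vector field.** Define $v=(v^X,v^G,v^H)$ by
$$
v^X_{\mu i}=\sum_j\big(\partial^*_{H_{\mu j}}O_{ij}-\partial^*_{G_{ij}}P_{\mu j}\big),\qquad v^G_{ij}=\sum_\mu\partial^*_{X_{\mu i}}P_{\mu j},\qquad v^H_{\mu j}=-\sum_i\partial^*_{X_{\mu i}}O_{ij}.
$$
This has the form $v_m=\sum_{m'}\partial^*_{m'}A_{mm'}$ with $A$ antisymmetric. For smooth compactly supported $h$,
$$
\mathbb E[v\cdot\nabla h]=\frac1d\,\mathbb E\sum_{m,m'}A_{mm'}\partial_{m'}\partial_mh=0.
$$
Since $v$ has polynomial growth, the identity $\mathbb E[v\cdot\nabla h]=0$ extends by approximation to locally Lipschitz $h$ with polynomially bounded derivatives. Writing $\mathcal D=\partial_\theta+v\cdot\nabla$, we obtain for such functions of $(\theta,X,G,H)$
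$$
\frac d{d\theta}\mathbb Eh=\mathbb E\,\mathcal Dh\quad\text{for almost every }\theta.\tag{A.10}
$$

We now expand $v$. In $\sum_j\partial_{H_{\mu j}}O_{ij}$, the factor $C$ from (A.7) cancels the factor $C^{-1}$ in $O=\tilde WC^{-1}$. The sum equals $c\sum_j(\tilde{\mathcal R}^{12}_{jj})_{i\mu}$. Together with its counterpart and (A.8), this yields
$$
v^X=HO^\top-PG^\top+E_0,\qquad v^HC=-X\tilde W-sU\tilde V_\theta+\tilde E,\qquad\|E_0\|_{\rm op}\le Kk/d.
$$

**Step 4: the velocity is small.** We have $\mathcal D(W,U)=\mathcal Ra$, where
$$
\begin{aligned}
a^2&=-sHC+cXW+2sc\,UV+c\,v^HC+s\,v^XW\\
&=cX(W-\tilde W)+sH(O^\top W-C)+s(cUV-PG^\top W)+sc\,U(V-\tilde V_\theta)+c\tilde E+sE_0W.
\end{aligned}
$$
The third and fourth terms are controlled by the identities
$$
cUV-PG^\top W=c(U-\tilde U)V-PN,
$$
$$
cU(V-\tilde V_\theta)=c(U-\tilde U)(V-\tilde V_\theta)+P\big(\tilde Y-N+G^\top(W-\tilde W)\big).
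$$
Lemma 4 now gives $\|a^2\|\le K\Lambda(D_\theta+\eta)+\|\tilde Y\|$. Also $\|\tilde Y\|\le K\Lambda\varrho$. Using (A.5), (A.6), (A.9) and the symmetric bound on $a^1$, we get
$$
\|\Lambda\,\mathcal D(W,U)\|_2+\|\mathcal D\zeta_\theta\|_2\le K\|\Lambda a\|_2\le K(\|D_\theta\|_2+\eta).\tag{A.11}
$$

**Step 5: self-consistency propagates.** The function $\delta_C$ is $1$-Lipschitz. By (A.10) and (A.11),
$$
\frac d{d\theta}\mathbb E\,\delta_C(W)^2\le K(\|D_\theta\|_2+\eta)^2.\tag{A.12}
$$
Next, $\mathcal DN=(v^G)^\top W+G^\top\mathcal DW+s\hat CV$. Integration by parts in $X$ and (A.8) give
$$
\mathbb E\langle N,(v^G)^\top W\rangle=\mathbb E\langle N,P^\top(-sUV_\theta+E)\rangle+\frac1d\,\mathbb E\sum_{j,l}\big\langle G_je_l^\top,\ \dot W[P_je_l^\top W^\top]\big\rangle.\tag{A.13}
$$
Here $(e_l)$ is the standard basis of $\mathbb R^k$, and $\dot W[\dot X]$ is the derivative of $W$ in the direction $\dot X$.

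The sum over $l$ is a trace, so we may evaluate it in a basis of right singular vectors of $W$, with singular values $\sigma_l$. For $\dot X=P_je_l^\top W^\top$ we then have $\|\dot X^\top U\|=\sigma_l\|U^\top P_j\|$ and $\|\dot XW\|\le\sigma_l^2$. By (A.7) and (A.5), the last term of (A.13) is at most
$$
\frac Kd\,\mathbb E\Big[\Lambda\sum_{j,l}\big(\sigma_l\|U^\top P_j\|+\sigma_l^2\big)\Big]\le\frac{Kk}d\,\mathbb E\big[\Lambda(\|W\|\|U\|+\|W\|^2)\big]\le K\eta^2.
$$
For $\theta<\pi/2$ we also have
$$
\hat CV-P^\top UV_\theta=(\hat C-P^\top U)V_\theta+(Y-N)/c.
$$
Combining these facts with Lemma 4, (A.9) and (A.11), we find
$$
\frac12\frac d{d\theta}\|N\|_2^2\le\frac sc\,\|N\|_2\big(K_1\eta-\|N\|_2\big)+K(\|D_\theta\|_2+\eta)^2.\tag{A.14}
$$
The singular term is nonpositive whenever $\|N\|_2\ge K_1\eta$. We therefore consider the absolutely continuous function
$$
F(\theta)=\mathbb E\delta_C(W)^2+\mathbb E\delta_{\hat C}(U)^2+\max(\|N\|_2,K_1\eta)^2+\max(\|\hat N\|_2,K_1\eta)^2.
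$$
By (A.12), (A.14) and their counterparts, $F'\le KF$ almost everywhere. Since $F(0)\le K\eta^2$, Grönwall's lemma gives $\|D_\theta\|_2\le K\eta$ for all $\theta$.

Thus $\|\mathcal D\zeta_\theta\|_2\le K\eta$ by (A.11). Applying (A.10) to $h=\phi(\zeta_\theta)$, and then (T3), completes the proof. $\square$

### A.3 Study of the self-consistent equations

In this subsection we drop the stars. The surrogate satisfies
$$
A:=T\hat M+\Omega^{1/2}G\hat C-\Omega W\hat V\in\partial r(W),\qquad Z=SM+HC-UV\in\partial g^*(U).\tag{A.15}
$$
Equations (2.3) and (2.5) read
$$
\begin{aligned}
Q&=\mathbb EW^\top\Omega W,&\hat CV&=\mathbb EG^\top\Omega^{1/2}W,&M&=\mathbb ET^\top W,\\
\hat Q&=\mathbb EU^\top U,&C\hat V&=\mathbb EH^\top U,&\hat M&=M\hat V-\mathbb ES^\top U.
\end{aligned}\tag{A.16}
$$

**Lemma 6** (Existence). *A solution exists, and for ridge there is one satisfying (2.4). Every solution satisfies $\|W\|_2+\|U\|_2\le Kb$.*

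*Proof.* Substituting (A.16) into (A.15) gives $\mathbb E\langle A,W\rangle+\mathbb E\langle Z,U\rangle=0$. Since $0\in\partial r(0)$ and $0\in\partial g^*(U_\circ)$, strong monotonicity yields
$$
\lambda\|W\|_2^2+L^{-1}\|U-U_\circ\|_2^2\le\|Z\|_2\|U_\circ\|_2\le Kb(\|W\|_2+\|U\|_2).\tag{A.17}
$$
This proves the bound.

For existence, fix $\epsilon\in(0,1)$. Replace $C$ and $\hat C$ by $(C^2+\epsilon I)^{1/2}$ and $(\hat Q+\epsilon I)^{1/2}$ in (A.15) and in the middle column of (A.16). Take as unknowns $V$, $\hat V$ and
$$
x=(C^2,\hat Q,M,M\hat V-\hat M).
$$
Equations (A.16) define continuous updates $V',\hat V',x'$.

The maps that send the Gaussian fields to $\Omega^{1/2}W$ and to $U$ are gradients of convex functions, with Lipschitz constants $\|\Omega\|_{\rm op}/\lambda$ and $L$. By integration by parts, $V'$ and $\hat V'$ are the expected partial traces of their Jacobians, divided by $d$. They are therefore symmetric, positive semi-definite and bounded as in (2.1).

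Project $x'$ radially onto a large ball. Brouwer's theorem gives a point with $V=V'$, $\hat V=\hat V'$ and $x=\tau x'$ for some $\tau\in(0,1]$. At this point, the substitution above gives
$$
\mathbb E\langle A,W\rangle+\mathbb E\langle Z,U\rangle=-(1-\tau)\,\mathbb E\big[\langle\Omega W\hat V,W\rangle+\langle UV,U\rangle\big]+\epsilon\operatorname{tr}(V+\hat V)\le Kk\epsilon.
$$
The argument of (A.17) bounds $x'$ independently of $\epsilon$ and of the radius. Hence $\tau=1$ when the radius is large. A subsequential limit as $\epsilon\to0$ solves (A.16).

For ridge, $W$ is affine in $G$, and $V'=d^{-1}\sum_i\omega_iR_i$ for every $\epsilon$. Evaluating the Gaussian moments shows that the limit satisfies (2.4), and also that (2.4) implies (2.5). $\square$

**Lemma 7** (Comparison of solutions). *Consider two solutions with the same $r$, $\Omega$ and teacher. The losses may differ, and may be non-smooth as in Section 3.2. The two surrogates can be coupled, with the same $\mathcal Y$, so that*
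$$
\lambda\|W-W'\|_2^2+\mathbb E\langle Z-Z',U-U'\rangle\le0,\qquad\|Z-Z'\|_2\le K\|W-W'\|_2.
$$
*Here $K$ does not depend on $L$.*

*Proof.* Put $\xi=G\hat C$ and $\xi'=G'\hat C'$. Couple the rows of $\xi,\xi'$ as jointly Gaussian vectors with cross-covariance $\hat B/d$. Couple those of $HC,H'C'$ with cross-covariance $B/d$. The possible pairs $(B,\hat B)$ form a compact convex set. The map
$$
(B,\hat B)\mapsto(\mathbb EW^\top\Omega W'-M^\top M',\ \mathbb EU^\top U')
$$
is continuous, and it preserves this set because $\Omega\succeq TT^\top$. Choose a fixed point.

Gaussian regression and (A.16) give
$$
\mathbb E\,\xi'^\top\Omega^{1/2}W=\mathbb EU'^\top UV,\qquad\mathbb E(HC)^\top U'=B\hat V'.\tag{A.18}
$$
Substitution into (A.15) yields $\mathbb E\langle A',W\rangle+\mathbb E\langle Z,U'\rangle=0$. The same identity holds for the other three pairings of the two solutions. Therefore
$$
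\mathbb E\langle A-A',W-W'\rangle+\mathbb E\langle Z-Z',U-U'\rangle=0,
$$
which gives the first claim.

The first identity in (A.18) and its analogues also give
$$
\mathbb E\langle\xi V-\xi'V',\Omega^{1/2}(W-W')\rangle=\|UV-U'V'\|_2^2=\|\xi V-\xi'V'\|_2^2.
$$
Hence $\|UV-U'V'\|_2\le\|\Omega^{1/2}(W-W')\|_2$. The remaining part of $Z-Z'$ has $L^2$ norm $\sqrt\alpha\,\|\Omega^{1/2}(W-W')\|_2$. $\square$

When the losses coincide, $\langle Z-Z',U-U'\rangle\ge0$, so $(W,Z)=(W',Z')$ almost surely. Lemma 6 gives $\operatorname{tr}\hat Q\le Kb^2$, and hence $k_\star\le Kk^2$. This proves the assertions of Theorem 2 that precede (2.6).

### A.4 Fluctuations of the surrogate

We realise the field $\Omega^{1/2}G$ in (A.15) as $\Sigma^{1/2}G+TG_0$, where $G_0$ is a further independent Gaussian $k_0\times k$ matrix. This does not change its law. Put $\bar W=\Sigma^{1/2}W^*$ and $\Delta=\Delta_W+\Delta_U$, where
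$$
\begin{aligned}
\Delta_W&=\delta_C(\bar W)+\|G^\top\bar W-\hat CV\|+\|T^\top W^*-M\|+\|G_0\hat C\|,\\
\Delta_U&=\delta_{\hat C}(U^*)+\|H^\top U^*-\mathbb EH^\top U^*\|+\|S^\top U^*-\mathbb ES^\top U^*\|.
\end{aligned}
$$

**Lemma 8.** *For $2\le t\le2n$, $\|\Delta\|_t\le Kb\,\varepsilon(k_\star+t)$.*

*Proof.* **The weights.** The map $(G,G_0)\mapsto W^*$ is $K\|\hat C\|_{\rm op}$-Lipschitz. It is also $K$-Lipschitz in $(G\hat C,G_0\hat C)$, so Lemma 6 gives $\|W^*\|\le K\Lambda b$.

At a point of differentiability, and for any matrix $B$ with $d$ rows and at most $k$ columns,
$$
\big\|(\dot G,\dot G_0)\mapsto B^\top\dot W^*\big\|^2\le Kk_\star b^2\|B\|_{\rm op}^2.\tag{A.19}
$$
Indeed, for general $r$ this linear map has rank at most $k^2$ and operator norm at most $K\|B\|_{\rm op}\|\hat C\|_{\rm op}$.

For aligned $r$, write $[\Sigma^{1/2},T]=\Omega^{1/2}J$ with $JJ^\top=I$, and work in the eigenbasis of $\Omega$. A unit variation of entry $(i,j)$ of $J\binom{G}{G_0}$ changes only row $i$ of $W^*$, by at most $K\|\hat C_j\|$. Summing over $i,j$ bounds the left side of (A.19) by $K\|B\|^2\|\hat C\|^2\le Kkb^2\|B\|_{\rm op}^2$.

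We apply (A.2) to $T^\top W^*$, $G^\top\bar W$, $G_0\hat C$ and $\Gamma=(\bar W^\top\bar W+\epsilon I)^{1/2}$. For the second, the additional derivative $\dot G\mapsto\dot G^\top\bar W$ has squared Frobenius norm $k\|\bar W\|^2$. For the last, solving $\Gamma\dot\Gamma+\dot\Gamma\Gamma=\bar W^\top\dot{\bar W}+\dot{\bar W}^\top\bar W$ in an eigenbasis gives
$$
\|\dot\Gamma\|\le2\|(\bar W\Gamma^{-1})^\top\dot{\bar W}\|,\qquad\|\bar W\Gamma^{-1}\|_{\rm op}\le1 .
$$
By (A.19), each of the four matrices deviates from its mean by at most $Kb\sqrt{(k_\star+t)/n}$ in $L^t$. We then let $\epsilon\to0$.

It remains to compare the centres. First,
$$
\hat CV-\mathbb EG^\top\bar W=\mathbb EG_0^\top(T^\top W^*-M),
$$
whose norm is at most $K\|T^\top W^*-M\|_2$. Second, $C^2-(\mathbb E\Gamma)^2$ is positive semi-definite, with trace $\|\Gamma-\mathbb E\Gamma\|_2^2+\|T^\top W^*-M\|_2^2$. As $C\succeq\mathbb E\Gamma\succeq0$, this trace bounds $\|C-\mathbb E\Gamma\|^2$. Since $\delta_C(\bar W)\le\|\Gamma-C\|$, the bound on $\Delta_W$ follows.

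**Bounded gradients.** The rows of $\sqrt d\,U^*$ are independent copies $\mathbf f^\mu$ of $\mathbf f$. Suppose first that $\|\mathbf f\|\le\tau$. We show that $\|\Delta_U\|_t\le K\tau\sqrt{(k+t)/n}$.

By symmetrisation, the term involving $H$ is controlled by $\|H^\top\operatorname{diag}(\sigma)U^*\|$, with independent signs $\sigma$. As a function of $\sigma$, this is convex and $\Lambda\tau/\sqrt d$-Lipschitz. Its conditional mean is at most $\Lambda\tau\sqrt{k/d}$. Convex $1$-Lipschitz functions of independent signs are sub-Gaussian with an absolute constant [24], which gives the required bound. The term involving $S$ is treated in the same way.

Next let $A=n^{-1}\sum_\mu\mathbf f^\mu\mathbf f^{\mu\top}$ and $B=\mathbb EA$, so that $\delta_{\hat C}(U^*)^2=\alpha\,\mathrm{BW}(A,B)^2$. We claim that
$$
\tfrac12\mathrm{BW}(A,B)^2\le\sup_{F=F^\top,\ \|F\|_{\rm op}\le1}\big[\operatorname{tr}(A-B)F-\tfrac12\operatorname{tr}BF^2\big].\tag{A.20}
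$$
By continuity we may take $A,B\succ0$. With $J$ as in (T4), choose $F=I-\min(J,2)$. The bracket equals $\operatorname{tr}A\,h(J)$, where
$$
h(x)=(1-x)^2(1+x-x^2/2)\ \text{ for }x\le2,\qquad h(x)=x^2/2-1\ \text{ for }x>2.
$$
In both cases $h(x)\ge(1-x)^2/2$, which proves (A.20).

Let $\mathcal S$ be the supremum of $\operatorname{tr}(A-B)F$ over those $F$ in (A.20) with $\operatorname{tr}BF^2\le\rho^2$. Inverting $B$ on its range, we have
$$
\mathbb E\mathcal S\le\rho\,\|(A-B)B^{-1/2}\|_2\le\rho\tau\sqrt{k/n}.
$$
The variables $\mathbf f^\top F\mathbf f$ are bounded by $\tau^2$ and have second moment at most $\tau^2\rho^2$. Bousquet's form of Talagrand's inequality [24, Theorem 12.5] therefore gives, with probability at least $1-e^{-x}$,
$$
\mathcal S\le2\mathbb E\mathcal S+K\big(\rho\tau\sqrt{x/n}+\tau^2x/n\big).
$$
If $\rho$ is a large enough multiple of $\tau\sqrt{(k+x)/n}$, the right side is at most $\rho^2/2$. On this event, rescaling $F$ shows that the bracket in (A.20) is nonpositive whenever $\operatorname{tr}BF^2>\rho^2$. Hence $\mathrm{BW}(A,B)\le\rho$. Integrating the tail gives the $L^t$ bound. The choice $\tau=b$ settles the Lipschitz case.

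**Unbounded gradients.** Put $\mathbf f_\circ=\nabla g(0,y)$. By (2.2),
$$
L^{-1}\|\mathbf f-\mathbf f_\circ\|^2\le\langle\mathbf z^*,\mathbf f-\mathbf f_\circ\rangle\le\langle\mathbf z_{\rm new}-V\mathbf f_\circ,\mathbf f-\mathbf f_\circ\rangle.
$$
The vector $\mathbf z_{\rm new}$ is Gaussian with covariance $Q$, and $\operatorname{tr}Q\le Kb^2$. Thus $\mathbb Ee^{\|\mathbf f\|^2/b_1^2}\le e$ for some $b_1\le Kb$.

Set $\tau^2=2b_1^2\log(e+n/(k+t))$, and let $U^\sharp$ retain only the rows of $U^*$ with $\|\mathbf f^\mu\|>\tau$. Then
$$
\mathbb E\exp\big(d\|U^\sharp\|^2/2b_1^2\big)\le\big(1+e^{1-\tau^2/2b_1^2}\big)^n\le e^{3(k+t)},
$$
so $\|U^\sharp\|_{2t}\le Kb\sqrt{(k+t)/n}$. Setting these rows to zero changes the statistics in $\Delta_U$ by at most $K\Lambda\|U^\sharp\|$. It changes their centres by at most $K\|U^\sharp\|_2$, where the change of $\hat Q$ is measured in $\mathrm{BW}$. The bounded case applies to $U^*-U^\sharp$ and completes the proof. $\square$

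### A.5 Back to the original problem

**Proof of Theorem 2.** Condition on $\mathcal Y$. For $\zeta=(\zeta^1,\zeta^2)\in\mathbb H$, let $(W,U)$ be the unique solution, given by (T1), of
$$
\Sigma^{1/2}\zeta^1-TS^\top U\in\partial r(W),\qquad Z:=\zeta^2+ST^\top W\in\partial g^*(U).\tag{A.21}
$$
Set $\mathcal F(\zeta)=(\Sigma^{1/2}W,U)$. The coupling through $ST^\top$ is antisymmetric, so two inputs satisfy
$$
\lambda\|W-W'\|^2+L^{-1}\|U-U'\|^2\le\langle\mathcal F(\zeta)-\mathcal F(\zeta'),\zeta-\zeta'\rangle.
$$
Thus (A.3) holds with a constant independent of $\mathcal Y$. Moreover, $(W,Z)$ is a $K(1+\|S\|_{\rm op})$-Lipschitz function of $\zeta$.

At $\zeta=\zeta_{\pi/2}$, the relations (A.21) are the optimality conditions of (1.1), so $(W,Z)=(\hat W,\hat Z)$. At $\zeta=\zeta_0$, they read
$$
\Sigma^{1/2}G\hat C-\Sigma W\hat V-TS^\top U\in\partial r(W),\qquad HC-UV+ST^\top W\in\partial g^*(U).
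$$
Call this solution $(W_0,U_0,Z_0)$. By (A.15) and (A.16), $(W^*,U^*)$ satisfies the same two relations after adding to their left sides, respectively,
$$
T\big[G_0\hat C-(T^\top W^*-M)\hat V+S^\top U^*-\mathbb ES^\top U^*\big]\qquad\text{and}\qquad-S(T^\top W^*-M).
$$
Both have norm at most $K\Lambda\Delta$. By (T1),
$$
\|(W_0,U_0)-(W^*,U^*)\|\le K\Lambda\Delta,\qquad\|Z_0-Z^*\|+D_0\le K\Lambda^2\Delta.
$$
Proposition 5, Lemma 6 and the triangle inequality now give
$$
\mathsf W^2\le K\,\mathbb E\big[\Lambda^6(\Delta^2+b^2k/n)\mid\mathcal Y\big].
$$
Jensen's and Hölder's inequalities, together with Lemma 8, prove (2.6).

For (2.7), the conditional means of the two values of $\phi$ differ by at most $\mathsf W$. It remains to bound the fluctuation of $\phi(\hat W,\hat Z)$ given $\mathcal Y$. Put $\hat U=\nabla g(\hat Z)$. Comparing with $(0,U_\circ)$ in (T1) gives $\|(\hat W,\hat U)\|\le K\Lambda\|U_\circ\|$. By (T1) again, $X\mapsto(\hat W,\hat Z)$ has local Lipschitz constant at most $K\Lambda^2\|U_\circ\|$.

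Applying (A.2) conditionally on $\mathcal Y$ bounds the fluctuation by $Kb\sqrt{t/n}$ in $L^t$. The left side of (2.7) thus has $L^t$ norm at most $Kb\,\varepsilon(k_\star+t)$, and Markov's inequality concludes. $\square$

**Proof of Theorem 1.** Existence follows from Lemma 6, and $k_\star=k$.

For the generalisation error, apply (2.7) to the $K$-Lipschitz function
$$
\phi(W)=\|T^\top W-M\|+\delta_C(\Sigma^{1/2}W).
$$
By Lemma 8, $\phi(\hat W)\le Kb\,\varepsilon(k+t)\le Kb$ with probability at least $1-e^{-t}$. On a fresh sample, the prediction is $(T^\top\hat W)^\top\mathbf s+(\Sigma^{1/2}\hat W)^\top\mathbf x$. Couple it with $\mathbf z_{\rm new}$ by taking $\mathbf h=O^\top\mathbf x$, where $O$ attains $\delta_C(\Sigma^{1/2}\hat W)$. The labels agree, and the predictions differ by at most $\phi(\hat W)$ in $L^2$. The Cauchy–Schwarz inequality gives the claimed bound.

For the training error, with probability at least $1-Ke^{-n}$ we have $n^{-1}\sum_\mu\beta(y^\mu)^2\le2b^2$ and $\|\hat Z\|,\|Z^*\|\le Kb$. For such labels, the empirical average of $\psi$, composed with the projection onto this ball, is $Kb$-Lipschitz. We compare its values at $\hat Z$ and $Z^*$ using (2.7), and (A.2) applied to $H\mapsto Z^*$. They differ by at most $Kb^2\varepsilon(k+t)$, outside an event of probability $Ke^{-t}$.

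Finally, the variables $\psi(\mathbf z^{*\mu},y^\mu)$ are independent and sub-exponential at scale $Kb^2$. By Bernstein's inequality, their average is within $Kb^2\sqrt{t/n}$ of its mean with probability at least $1-2e^{-t}$. $\square$

**Proof of the Corollary.** Let primes refer to the Moreau envelope of the loss with parameter $\epsilon$. This loss is $b$-Lipschitz and has $1/\epsilon$-Lipschitz gradient. Since $U'\in\partial g(Z'-\epsilon U')$, monotonicity gives
$$
\langle Z-Z',U-U'\rangle\ge-\epsilon\langle U',U-U'\rangle\ge-\epsilon\|U\|^2/4\ge-\epsilon\alpha b^2/4.
$$
By Lemma 7, the two surrogates are within $Kb\sqrt\epsilon$ in $L^2$, with $K$ independent of $\epsilon$. The same holds for the two empirical minimisers, because their optimality conditions give $\lambda\|W-W'\|^2+\langle Z-Z',U-U'\rangle\le0$ directly. Theorem 2, applied to the smoothed loss, yields
$$
\|\mathsf W\|_2\le b\big(K\sqrt\epsilon+K_\epsilon\sqrt{k/n}\big).
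$$
We take $\iota(x)=\inf_{\epsilon>0}(K\sqrt\epsilon+K_\epsilon\sqrt x)$. $\square$
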